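\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{On the limits of busy--idle duality\\ for fluid queues driven by local time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fluid queue fed by the local time of a reflected Brownian motion with
drift $-c$, replacing $c$ by $1-c$ interchanges the laws of the busy and idle
periods. We determine how far this duality extends to stable queues fed by other
Markov local times, each period being measured in units of its mean. When the
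inverse local times have no drift, dual queues with loads $\mu$ and $\tilde\mu$
exist if and only if $\mu+\tilde\mu\le1$. The pair is then unique up to time
units, and the Brownian pair is the boundary case. Beyond the threshold we prove
an explicit lower bound on the failure of duality, measured by the Wasserstein
distance between the logarithms of the periods, and we construct inputs which
show that the bound is best possible. Inputs with drift are covered too. We also
characterise the queues that have a dual by an identity for the scale function,
which explains a resemblance noticed by Konstantopoulos, Kyprianou and Salminen.
\end{abstract}

\section{Introduction}

Let $X=(X_t,\,t\in\R)$ be a stationary strong Markov process and let $L$ be its
local time at $0$, regarded as a stationary random measure. We adopt the
framework of Konstantopoulos, Kyprianou and Salminen \cite{KKS}, in which the
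point $0$ may also be sticky or irregular. What matters here is the following.
\begin{itemize}\em
\item[\bf (A1)] Started from a finite stopping time at which $X$ is at $0$, the
inverse local time $L^{-1}$ is a subordinator which is independent of the past
and whose law does not depend on the stopping time.
\item[\bf (A2)] The load $\mu$, that is, the rate of $L$, satisfies $0<\mu<1$.
Thus $EL^{-1}_1=1/\mu$.
\item[\bf (A3)] The drift of $L^{-1}$ is $1-\delta$, where $0<\delta\le1$.
\end{itemize}
By a \emph{queue} we always mean the stationary process
\[
Q_t=\sup_{-\infty<s\le t}\{L(s,t]-(t-s)\},\qquad t\in\R,
\]
under (A1)--(A3). As in \cite[\S7]{KKS}, a queue is specified by the law of
$L^{-1}$, and every subordinator satisfying (A2) and (A3) is allowed. One has
$\delta=1$ unless $0$ is sticky. If $\delta=1$ and $L^{-1}$ is compound Poisson,
then $Q$ is the workload of a GI/M/1 queue. We write $B$ for the length of a
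typical busy period, $I$ for that of the following idle period, and $Q^*$ for the
maximum of $Q$ over the busy period. Their laws are taken under the Palm
probability of the beginnings of the busy periods.

The model originates in \cite{MNS}, where $X$ is a reflected Brownian motion with
drift $-c$, $0<c<1$, and the load is $c$. The laws of the two periods were found
for diffusions in \cite{KoSa}, for general subordinators in \cite{Si} and for
reflected L\'evy processes in \cite{KKSS}; for the GI/M/1 queue see \cite{ABP}.
The joint law of $(B,I,Q^*)$ is given in \cite{KKS}.

The Brownian example has two features for which the general formulae offer no
reason. First, by \cite[\S6]{KoSa}, the busy period at load $c$ has the law of
the idle period at load $1-c$. This is used repeatedly in \cite[\S6]{KKS} to
read off one density from another. (It is stated there for the periods covering a
fixed instant, whose lengths are the size-biased versions of $B$ and $I$.)
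Second, it is pointed out in \cite[\S6]{KKS} that the scale function which
governs $Q^*$ closely resembles the density of the remaining idle time. We know
of no earlier extension of these two facts to other local times, and of no
converse.

In this paper we find exactly how far they extend. Put
\[
U=B/EB,\qquad V=I/EI,
\]
and mark with a tilde everything that belongs to a second queue $\tilde Q$. We
call $Q$ and $\tilde Q$ \emph{dual} if $U\eqd\tilde V$ and $V\eqd\tilde U$. For
positive random variables let
\[
\dist(Z_1,Z_2)=\int_0^\infty|P(Z_1>t)-P(Z_2>t)|\,\frac{dt}{t},
\]
which is the least value of $E|\log Z_1-\log Z_2|$ over all couplings. The
failure of duality is measured by
\[
R(Q,\tilde Q)=\tfrac12\big(\dist(U,\tilde V)+\dist(V,\tilde U)\big).
\]
In particular, $R(Q,Q)=\dist(U,V)$ compares the two periods of a single queue.
The relevant parameters are
\begin{equation}\label{kappa}
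\kappa=\frac{\delta\mu}{1-\mu},\qquad
\tk=\frac{\tilde\delta\tilde\mu}{1-\tilde\mu},\qquad k=\sqrt{\kappa\tk}.
\end{equation}
Our main result is that, over all queues with prescribed $(\delta,\mu)$ and
$(\tilde\delta,\tilde\mu)$,
\begin{equation}\label{main}
\inf R(Q,\tilde Q)=
\begin{cases}
0,& k\le1,\\[1mm]
\log k-1+1/k,& k>1.
\end{cases}
\end{equation}
For $k>1$ the infimum is not attained. For $k\le1$ it is attained by exactly one
pair, up to time units, and we give this pair explicitly. See Theorem
\ref{lower}, Corollary \ref{unique} and Theorem \ref{sharp}.

If $\delta=\tilde\delta=1$, the condition $k\le1$ reads $\mu+\tilde\mu\le1$, so
the Brownian pair lies on the boundary of what is possible. Taking
$\tilde Q=Q$, we find that an input with $\delta=1$ can produce busy and idle
periods of the same shape only at loads up to $1/2$, and that at each such load
exactly one input does so, up to the time unit.

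Uniqueness comes from a second lower bound, valid for $k\le1$, in terms of the
deviation from the dual pair (Theorem \ref{stable}). This bound is best possible
for a single queue with $\kappa=1$. Finally, Theorem \ref{scale} lists the queues
that have a dual, and shows that the two features of the Brownian example, once
the second is written as an identity, are equivalent.

\section{A closer look at the two periods}

Call a L\'evy process \emph{admissible} if it has the form $Y_t=vt-S_t$, where
$S$ is a driftless subordinator and $0<v<ES_1<\infty$. For $\theta,q\ge0$ let
\[
\psi(\theta)=\log Ee^{\theta Y_1},\qquad
\Phi(q)=\sup\{\theta\ge0:\psi(\theta)=q\}.
\]
Then $\Phi(0)>0$, and $\psi-q$ is negative on $(0,\Phi(q))$ and positive on
$(\Phi(q),\infty)$. Moreover, $\psi(\theta)<v\theta$ for $\theta>0$, and
$\psi(\theta)/\theta\to v$ as $\theta\to\infty$. Set
\[
T=\inf\{t>0:Y_t<0\},\qquad H=-Y_T.
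\]

The process $\Lambda_t=t-L^{-1}_t$ is admissible, with drift $\delta$ and mean
$E\Lambda_1=-(1-\mu)/\mu$. We take three facts from \cite[\S\S2--4]{KKS}. First,
$(B,I)$ has the law of the pair $(T,H)$ of $\Lambda$. Second, $T$ and $H$ are
a.s.\ positive and finite, and for $\alpha,\beta\ge0$,
\begin{equation}\label{joint}
Ee^{-\alpha T-\beta H}=1-\frac{\alpha-\psi(\beta)}{v(\Phi(\alpha)-\beta)},\qquad
ET=\frac1{v\Phi(0)},\qquad EH=|EY_1|\,ET,
\end{equation}
the quotient being extended by continuity. This holds for every admissible $Y$,
because $Y/v$ is the process $\Lambda$ of a queue. Third,
\begin{equation}\label{max}
P(Q^*>x)=\frac1{\delta W_\Lambda(x)},\qquad x\ge0.
\end{equation}
Here $W_\Lambda$ is the scale function of $\Lambda$, the continuous function on
$[0,\infty)$ whose Laplace transform is $1/\psi_\Lambda(\theta)$ for
$\theta>\Phi_\Lambda(0)$.

An admissible process is \emph{standard} if $ET=EH=1$ or, equivalently, if
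$\psi'(0+)=-1$ and $\Phi(0)=1/v$. Every admissible process is made standard by a
unique linear change of time and space, and such changes preserve the ratio
$v/|EY_1|$. The standard process of a queue is
\[
Y_t=\Lambda_{tEB}/EI .
\]
Its drift is the number $\kappa$ of \eqref{kappa}, and its pair $(T,H)$ has the
law of $(U,V)$.

Conversely, let $Y$ be standard with drift $\kappa$, and let $(\delta,\mu)$
satisfy \eqref{kappa}. The queues with these parameters and with standard process
$Y$ are given by $\Lambda_t=s(\delta/\kappa)Y_{t/s}$, $s>0$. They differ only in
the time unit. We may therefore work with standard processes.

For a standard process with drift $\kappa$, formula \eqref{joint} gives
\begin{equation}\label{bi}
b(u):=Ee^{-uU}=1-\frac{u}{\kappa\Phi(u)},\qquad
i(u):=Ee^{-uV}=1-\frac{\psi(u)}{\kappa u-1}.
\end{equation}
So one point of the graph of $\psi$ yields a value of each transform:
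\begin{equation}\label{key}
b(y)=1-\frac{y}{\kappa x},\qquad i(x)=1-\frac{y}{\kappa x-1},
\qquad\text{where } y>0,\quad x=\Phi(y)>1/\kappa.
\end{equation}
Both lower bounds will be deduced from \eqref{key}.

Write $\|h\|=\int_0^\infty|h(t)|\,dt/t$, a norm which is invariant under
dilations. If $h$ decreases from $h(0+)=1$ to $h(\infty)=0$, then Frullani's
integral gives
\begin{equation}\label{frullani}
\|h(s\,\cdot)-h\|=|\log s|,\qquad s>0.
\end{equation}
Consequently, for $s_1,s_2>0$,
\begin{equation}\label{rescale}
\dist(s_1Z_1,s_2Z_2)\le\dist(Z_1,Z_2)+|\log(s_1/s_2)|.
\end{equation}

\begin{lemma}\label{laplace}
Let $Z_1,Z_2$ be positive random variables with Laplace transforms
$\ell_1,\ell_2$, regarded as decreasing bijections from $(0,\infty)$ onto $(0,1)$.
Then
\[
\dist(Z_1,Z_2)\ \ge\ \|\ell_1-\ell_2\|
=\int_0^1\bigg|\log\frac{\ell_1^{-1}(z)}{\ell_2^{-1}(z)}\bigg|\,dz .
\]
\end{lemma}

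\begin{proof}
We have
\[
\frac{|\ell_1(u)-\ell_2(u)|}{u}\le\int_0^\infty e^{-ut}\,|P(Z_1>t)-P(Z_2>t)|\,dt ,
\]
and integration over $u$ gives the inequality. Both sides of the equality are
the measure, under $u^{-1}du\,dz$, of the region between the two graphs.
\end{proof}

\section{The lower bound}

\begin{theorem}[No duality beyond the threshold]\label{lower}
Let $Q$ and $\tilde Q$ satisfy (A1)--(A3), and suppose that $k>1$. Then
\[
R(Q,\tilde Q)>\log k-1+\frac1k .
\]
\end{theorem}

\begin{proof}
Fix $z\in(0,1)$, and put $y=b^{-1}(z)$ and $x=\Phi(y)$. By \eqref{key},
\[
x=\frac{y}{\kappa(1-z)}\qquad\text{and}\qquad i(x)<b(y)=z .
\]
Since $i$ is decreasing, $i^{-1}(z)<x$. The same argument applies to $\tilde Q$,
so
\[
\frac{b^{-1}(z)}{i^{-1}(z)}>\kappa(1-z),\qquad
\frac{\tilde b^{-1}(z)}{\tilde\imath^{-1}(z)}>\tk(1-z).
\]
Multiply these inequalities, exchange the denominators and take logarithms to
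obtain
\[
\bigg|\log\frac{b^{-1}(z)}{\tilde\imath^{-1}(z)}\bigg|
+\bigg|\log\frac{\tilde b^{-1}(z)}{i^{-1}(z)}\bigg|>2\log\big(k(1-z)\big).
\]
Lemma \ref{laplace} now gives
\[
R(Q,\tilde Q)>\int_0^{1-1/k}\log\big(k(1-z)\big)\,dz
=\frac1k\int_1^k\log s\,ds=\log k-1+\frac1k. \qedhere
\]
\end{proof}

With $\tilde Q=Q$ we get a bound which depends on the input only through its
load.

\begin{corollary}\label{single}
For every queue with $\delta=1$ and $\mu>1/2$, in particular for every stable
GI/M/1 queue with load above $1/2$,
\[
\dist\bigg(\frac{B}{EB},\frac{I}{EI}\bigg)>\log\frac{\mu}{1-\mu}-\frac{2\mu-1}{\mu}>0 .
\]
\end{corollary}

\section{Dual queues}

\subsection{Construction}

Let $\kappa,\tk>0$ satisfy $\kappa\tk\le1$, and consider the polynomial
\begin{equation}\label{conic}
\begin{split}
C(x,y)&=(\kappa x-y)(x-\tk y)-x-y\\
&=\tk y^2-\big((1+\kappa\tk)x+1\big)y+x(\kappa x-1).
\end{split}
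\end{equation}
It is unchanged when $(x,\kappa)$ and $(y,\tk)$ are interchanged. We shall solve
$C=0$ for each variable in turn, a device familiar from random walks in the
quarter plane \cite{FIM}. Put $\gamma=1-\kappa\tk$ and $A=1+\kappa\tk+2\tk$. For
$x\ge0$ the smaller root of $C(x,\cdot)$ is
\begin{equation}\label{psistar}
\psi_*(x)=\kappa x-\varphi_*(x),\qquad
\varphi_*(x)=\frac{\sqrt{\gamma^2x^2+2Ax+1}-\gamma x-1}{2\tk}.
\end{equation}
Define $\tilde\psi_*$ in the same way, with $\kappa$ and $\tk$ interchanged, so
that $C(\tilde\psi_*(y),y)=0$.

We call a L\'evy measure \emph{inverse Gaussian} if it is a positive multiple of
$t^{-3/2}e^{-st}\,dt$ for some $s>0$.

\begin{proposition}[The dual pair]\label{pair}
Let $\kappa\tk\le1$. Then $\psi_*$ and $\tilde\psi_*$ are the Laplace exponents of
standard processes $Y_*$ and $\tilde Y_*$ with drifts $\kappa$ and $\tk$. Their
normalised busy and idle periods satisfy
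\begin{equation}\label{swap}
(U_*,V_*)\eqd(\tilde V_*,\tilde U_*).
\end{equation}
If $\kappa\tk=1$, the L\'evy measure of $-Y_*$ is inverse Gaussian. If
$\kappa\tk<1$, it is a multiple of the law of the busy period of an M/M/1 queue
with traffic intensity
\begin{equation}\label{rho}
\rho=\frac{\tk(1+\kappa)}{1+\tk}<1 .
\end{equation}
\end{proposition}

\begin{proof}
If $\gamma=0$, then $\varphi_*(x)=(\sqrt{2Ax+1}-1)/(2\tk)$ is the exponent of a
driftless subordinator with L\'evy density proportional to
$t^{-3/2}e^{-t/(2A)}$. If $\gamma>0$, put
\[
\lambda=\tk(1+\kappa)/\gamma^2,\qquad \nu=(1+\tk)/\gamma^2 .
\]
Then $\nu-\lambda=1/\gamma$ and $\nu+\lambda=A/\gamma^2$, whence
\[
\varphi_*(x)=\frac{1+\kappa}{\gamma}
\bigg(1-\frac{\lambda+\nu+x-\sqrt{(\lambda+\nu+x)^2-4\lambda\nu}}{2\lambda}\bigg).
\]
The inner fraction is the Laplace transform of the M/M/1 busy period with
arrival rate $\lambda$ and service rate $\nu$ \cite[Chap.\ III]{Asm}, and
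$\lambda/\nu=\rho$.

In both cases $\varphi_*'(0)=(A-\gamma)/(2\tk)=1+\kappa$, so $\psi_*'(0)=-1$. At
$x=1/\kappa$ the roots of $C(x,\cdot)$ have product zero and a positive sum, so
$\psi_*(1/\kappa)=0$. Thus $Y_*$ is standard, and by symmetry so is $\tilde Y_*$.

Let $x>0$. Since $x=\tilde\psi_*(\tilde\Phi_*(x))$, the number $\tilde\Phi_*(x)$
is a root of $C(x,\cdot)$. It differs from $\psi_*(x)$, because
\begin{equation}\label{order}
\psi_*(x)<\kappa x\le x/\tk<\tilde\Phi_*(x).
\end{equation}
This and the symmetric statement give, for $x,y>0$,
\[
\tk\,(y-\psi_*(x))(y-\tilde\Phi_*(x))=C(x,y)
=\kappa\,(x-\tilde\psi_*(y))(x-\Phi_*(y)).
\]
Therefore, wherever the denominators do not vanish,
\[
\frac{y-\psi_*(x)}{\kappa(\Phi_*(y)-x)}
=\frac{x-\tilde\psi_*(y)}{\tk(\tilde\Phi_*(x)-y)} .
\]
By \eqref{joint} and continuity,
$Ee^{-yU_*-xV_*}=Ee^{-x\tilde U_*-y\tilde V_*}$, which is \eqref{swap}.
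\end{proof}

\subsection{Uniqueness and stability}

The next lemma says that a discrepancy between two busy periods forces a larger
discrepancy between the corresponding idle periods, on a whole interval of
arguments.

\begin{lemma}\label{compare}
Take two standard processes with the same drift $\kappa$, and let $b_1,i_1$ and
$b_2,i_2$ be their transforms \eqref{bi}. Suppose that $b_1(y)-b_2(y)=z>0$ for
some $y>0$. Then there is an interval $J\subset(y/\kappa,\infty)$ such that
\[
i_1-i_2>z\ \text{ on } J\qquad\text{and}\qquad\int_J\frac{du}{u}\ge\log\frac1{1-z}.
\]
\end{lemma}

\begin{proof}
Let $x_1=\Phi_1(y)$ and $x_2=\Phi_2(y)$. By \eqref{key},
\[
z=\frac{y}{\kappa x_2}\Big(1-\frac{x_2}{x_1}\Big),\qquad
\frac{y}{\kappa x_2}=1-b_2(y)<1 .
\]
Hence $y/\kappa<x_2<x_1$ and $x_2/x_1<1-z$. Take $J=[x_2,x_1]$. As $i_1$ and
$i_2$ are decreasing, \eqref{key} gives, for $u\in J$,
\[
i_1(u)-i_2(u)\ge i_1(x_1)-i_2(x_2)
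=\frac{\kappa y(x_1-x_2)}{(\kappa x_1-1)(\kappa x_2-1)}
>\frac{y(x_1-x_2)}{\kappa x_1x_2}=z. \qedhere
\]
\end{proof}

Given two queues with $k\le1$, let $b_*,i_*,\tilde b_*,\tilde\imath_*$ be the
transforms of the pair in Proposition \ref{pair} with the same $\kappa$ and
$\tk$. Define
\[
\Delta=\sup_{u>0}\max\big\{|b(u)-b_*(u)|,\ |\tilde b(u)-\tilde b_*(u)|\big\}
\]
and
\[
\Theta(z)=\int_0^z\log\frac1{1-s}\,ds=z+(1-z)\log(1-z)\ \ge\ \frac{z^2}{2}.
\]

\begin{theorem}[Lower bound up to the threshold]\label{stable}
Let $Q$ and $\tilde Q$ satisfy (A1)--(A3), and suppose that $k\le1$. Then
$R(Q,\tilde Q)\ge\frac12\Theta(\Delta)$. If $\tilde Q=Q$, then
\begin{equation}\label{stableone}
\dist(U,V)\ge\Theta(\Delta).
\end{equation}
\end{theorem}

\begin{proof}
Put $f=b-b_*$ and $g=i-i_*$, and define $\tilde f,\tilde g$ likewise. These
functions are continuous and tend to zero at $0$ and at $\infty$. By
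\eqref{swap},
\begin{equation}\label{diff}
g-\tilde f=i-\tilde b,\qquad \tilde g-f=\tilde\imath-b .
\end{equation}
Lemma \ref{compare} applies to two processes in either order. Changing the signs
of all four functions if necessary, we may thus assume that
$\Delta=\max(\sup f,\sup\tilde f)$.

Fix $z\in(0,\Delta)$ and let
\[
y=\sup\{u:f(u)\ge z\},\qquad \tilde y=\sup\{u:\tilde f(u)\ge z\},
\]
where $\sup\emptyset=0$. Both numbers are finite and at least one is positive. We
claim that
\begin{equation}\label{cases}
\text{either}\quad y>0\ \text{ and }\ \tilde y\le y/\kappa,\qquad
\text{or}\quad \tilde y>0\ \text{ and }\ y\le\tilde y/\tk .
\end{equation}
This is clear if one of them is zero. If both are positive and \eqref{cases}
fails, then $\tilde y>y/\kappa>\tilde y/(\kappa\tk)\ge\tilde y$, which is absurd.

In the first case $f(y)=z$, and Lemma \ref{compare} provides an interval $J$ on
which $g>z$. This interval lies to the right of $\tilde y$, so $\tilde f<z$ on
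it. The second case is symmetric. Hence at least one of the sets
\[
\{u:\tilde f(u)<z<g(u)\},\qquad\{u:f(u)<z<\tilde g(u)\}
\]
has measure at least $\log(1/(1-z))$ under $du/u$. Integrating over
$z\in(0,\Delta)$, we get
\[
\|g-\tilde f\|+\|\tilde g-f\|\ge\Theta(\Delta).
\]
If $\tilde Q=Q$, the two sets coincide, and each of the two norms is at least
$\Theta(\Delta)$. Both assertions now follow from \eqref{diff} and Lemma
\ref{laplace}.
\end{proof}

\begin{corollary}[Existence and uniqueness]\label{unique}
Dual queues with parameters $(\delta,\mu)$ and $(\tilde\delta,\tilde\mu)$ exist if
and only if $k\le1$. Their standard processes are then $Y_*$ and $\tilde Y_*$, so
each queue is unique up to its time unit. In particular, duality of the marginal
laws implies the joint identity $(U,V)\eqd(\tilde V,\tilde U)$.
\end{corollary}

\begin{proof}
The first sentence follows from Theorem \ref{lower} and Proposition \ref{pair}.
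For dual queues Theorem \ref{stable} gives $\Delta=0$, so $\Phi=\Phi_*$ by
\eqref{bi}. Thus $\psi=\psi_*$ on $[1/\kappa,\infty)$, and everywhere by
analyticity. Likewise $\tilde\psi=\tilde\psi_*$.
\end{proof}

\subsection{The scale function and the maximum}

\begin{theorem}[Queues that have a dual]\label{scale}
For a queue $Q$ satisfying (A1)--(A3), the following are equivalent.
\begin{itemize}
\item[(i)] Some queue $\tilde Q$ is dual to $Q$.
\item[(ii)] The L\'evy measure of $L^{-1}$ is inverse Gaussian, or is a multiple
of the law of the busy period of an M/M/1 queue with traffic intensity in
$(0,1)$.
\item[(iii)] There are constants $c_1,c_2\in\R$ and $c_3>0$ such that
\[
W_\Lambda(x)=c_1e^{\Phi_\Lambda(0)x}-c_2-c_3P(I>x),\qquad x\ge0 .
\]
\end{itemize}
In that case, for $x\ge0$,
\begin{equation}\label{maxdual}
\frac1{P(Q^*>x)}=\delta W_\Lambda(x)
=(1+\kappa+\kappa\tk)\,e^{\Phi_\Lambda(0)x}-\kappa-\kappa\tk\,P(I>x).
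\end{equation}
\end{theorem}

\begin{proof}
Corollary \ref{unique} and Proposition \ref{pair} show that (i) implies (ii).

Assume (ii). In the inverse Gaussian case put $\tk=1/\kappa$. In the other case,
if $\rho$ is the traffic intensity, put $\tk=\rho/(1+\kappa-\rho)$; then
$\kappa\tk<1$ and \eqref{rho} holds. After a linear change of time and space,
$\Lambda$ has the same L\'evy measure as $Y_*$. The ratio $v/(ES_1-v)$ equals
$\kappa$ for both processes, so their drifts agree too. Hence $Y_*$ is the
standard process of $Q$, and (i) holds.

Next let $\psi$ and $W$ be the exponent and the scale function of the standard
process of $Q$. Then $\kappa W(x)=\delta W_\Lambda(xEI)$ and
$\Phi_\Lambda(0)EI=1/\kappa$. So (iii) says, with new constants and again
$c_3>0$, that
\[
W(x)=c_1e^{x/\kappa}-c_2-c_3P(V>x),\qquad x\ge0.
\]
By \eqref{bi}, the Laplace transform of $P(V>x)$ is
$\psi(\theta)/(\theta(\kappa\theta-1))$. Take transforms for $\theta>1/\kappa$,
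clear denominators and use analyticity. The last display is then seen to be
equivalent to
\begin{equation}\label{quad}
c_3\psi(\theta)^2-\big(\kappa(c_1-c_2)\theta+c_2\big)\psi(\theta)
+\theta(\kappa\theta-1)=0,\qquad\theta>0 .
\end{equation}
If (i) holds, then $C(\theta,\psi(\theta))=0$, which is \eqref{quad} with
\begin{equation}\label{constants}
c_3=\tk,\qquad c_2=1,\qquad \kappa(c_1-c_2)=1+\kappa\tk .
\end{equation}
This proves (iii) and, in view of \eqref{max}, formula \eqref{maxdual}.

Conversely, assume \eqref{quad} and define $\tk=c_3$. Divide \eqref{quad} by
$\theta$ and let $\theta\downarrow0$; then divide it by $\theta^2$ and let
$\theta\to\infty$. This yields the other two relations in \eqref{constants}.
Hence $C(\theta,\psi(\theta))=0$, that is,
\[
(\kappa\theta-\psi(\theta))(\theta-\tk\psi(\theta))=\theta+\psi(\theta).
\]
For large $\theta$ the first factor and the right side are positive, so
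$\tk\psi(\theta)/\theta<1$. In the limit, $\kappa\tk\le1$. Thus $\psi(\theta)$ is
one of the roots $\psi_*(\theta)$ and $\tilde\Phi_*(\theta)$. Since
$\psi(\theta)<\kappa\theta$, \eqref{order} shows that $\psi=\psi_*$, and (i)
follows.
\end{proof}

\section{Sharpness of the bounds}

We now construct inputs which approach the lower bounds. Starting from a dual
pair, we raise the drift in many small steps. At each step the added drift is
compensated by jumps on a much finer scale than those added before.

Let $Y_t=vt-S_t$ be admissible, let $\overline\Pi$ be the tail of the L\'evy
measure of $S$, and put $a=\Phi(0)$. We need the formulae
\begin{align}
F_Y(t)&:=vP(T>t)=\frac{EY_t^+}{t},\label{F}\\
G_Y(t)&:=vP(H>t)=\int_t^\infty e^{-a(s-t)}\,\overline\Pi(s)\,ds.\label{G}
\end{align}
The first is Tak\'acs' ballot theorem \cite{Tak}; see also
\cite[Theorem 1]{CM}. The second holds because both sides have Laplace transform
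$\psi(\theta)/(\theta(\theta-a))$. For the left side this follows from
\eqref{joint}, and for the right side from
$\int_0^\infty e^{-\theta s}\,\overline\Pi(s)\,ds=v-\psi(\theta)/\theta$.

Let $\CC$ be the class of admissible processes for which $ES_1^2<\infty$ and the
Laplace exponent $\varphi$ of $S$ satisfies
$\sup_{\theta>0}\varphi(\theta)/\sqrt\theta<\infty$. It contains the processes of
Proposition \ref{pair}, and it is closed under linear changes of time and space.
Given $Y\in\CC$ and $\eta,\tau>0$, let $N$ be an independent Poisson process of
rate $\eta$, and put
\[
Y^\tau_t=Y_t+\eta t-\tau N_{t/\tau}.
\]
This process belongs to $\CC$, has drift $v'=v+\eta$, and has the same mean as
$Y$. Its exponent satisfies
\begin{equation}\label{close}
0\le\psi^\tau(\theta)-\psi(\theta)\le\eta\tau\theta^2/2 .
\end{equation}
We shall use the fact that pointwise convergence of admissible exponents to an
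admissible exponent implies convergence of $\Phi(q)$ for each $q\ge0$. This is
clear from the sign of $\psi-q$.

\begin{lemma}\label{small}
Let $Y\in\CC$ and $p(s)=E(N_s-v's)^+/s$. As $\tau\downarrow0$, the functions
\[
r(t)=F_{Y^\tau}(t)-F_Y(t)-p(t/\tau),\qquad
h(t)=G_{Y^\tau}(t)-G_Y(t)-\eta(1-t/\tau)^+
\]
tend to zero both uniformly and in the norm $\|\cdot\|$. Moreover, if
$\eta\le v'/4$, then $p(s)\to0$ as $s\to\infty$, and
\begin{equation}\label{pbound}
\int_0^\infty\big|p(s)-\eta(1-s)^+\big|\,\frac{ds}{s}
\le\eta|\log v'|+\frac{9\eta^2}{v'} .
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $K$ denotes constants which do not depend on $t$ or on $\tau\le1$.

Let $M_t=\eta t-\tau N_{t/\tau}$, which has mean zero and variance $\eta\tau t$,
and let $Z_t=vt+M_t$. Then $Z_t\le v't$, $Z_t^-\le|M_t|$ and
$EZ_t^-=tp(t/\tau)$. By \eqref{F},
\[
tr(t)=E(Y_t+M_t)^+-EY_t^+-EZ_t^- ,
\]
so $|r(t)|\le2E|M_t|/t\le2\sqrt{\eta\tau/t}$. Since $EZ_t^+=vt+EZ_t^-$, we may also
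write
\[
tr(t)=E\big[vt-(vt-S_t)^+\big]-E\big[Z_t^+-(Z_t-S_t)^+\big].
\]
Both brackets lie between $0$ and $\min(S_t,v't)$. Using
$\min(x,1)\le2(1-e^{-x})$, we get
\[
|r(t)|\le2v'E\big(1-e^{-S_t/(v't)}\big)\le2v't\,\varphi\big(1/(v't)\big)\le K\sqrt t .
\]
Thus $|r(t)|\le K\min(\sqrt t,\sqrt{\tau/t})$, and both $\sup|r|$ and $\|r\|$ are
$O(\tau^{1/4})$.

Next let $a_\tau$ be the positive zero of $\psi^\tau$. By \eqref{close},
$a_\tau\le a$ and $a_\tau\to a$. Formula \eqref{G} gives
\[
h(t)=\int_0^\infty\big(e^{-a_\tau(s-t)^+}-e^{-a(s-t)^+}\big)\overline\Pi(s)\,ds
-\frac\eta\tau\int_0^\tau\big(1-e^{-a_\tau(s-t)^+}\big)\,ds .
\]
The first kernel tends to zero uniformly, and the second term is at most
$\eta a\tau$. So $h\to0$ uniformly. Both kernels are Lipschitz in $t$ with
constant $a$, and $h(0)=v'-v-\eta=0$. Hence $|h(t)|\le a(ES_1+\eta)t$. For
$t\ge1$ we have $|h(t)|\le\int_t^\infty\overline\Pi(s)\,ds\le K/t$, because
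$ES_1^2<\infty$. Dominated convergence gives $\|h\|\to0$.

Finally, the event $\{N_s=1\}$ contributes $\eta e^{-\eta s}(1-v's)^+$ to $p(s)$.
Since $x^+\le e^x$ and $\eta\le v'/4$,
\[
E\big[(N_s-v's)^+;N_s\ge2\big]\le e^{-v's}\,\frac{(e\eta s)^2}{2}\,e^{(e-1)\eta s}
\le4\eta^2s^2e^{-v's/2}.
\]
It follows that
\[
\big|p(s)-\eta(1-v's)^+\big|\le\eta^2s\big(\1(s<1/v')+4e^{-v's/2}\big).
\]
The right side vanishes at infinity and has norm $9\eta^2/v'$. Together with
\eqref{frullani}, this proves \eqref{pbound}.
\end{proof}

\begin{theorem}[Sharpness]\label{sharp}
\begin{itemize}
\item[]
\item[(i)] Fix $(\delta,\mu)$ and $(\tilde\delta,\tilde\mu)$ with $k>1$. The
infimum of $R(Q,\tilde Q)$ over all queues with these parameters is
$\log k-1+1/k$. If the two sets of parameters coincide, the same value is
obtained under the restriction $\tilde Q=Q$.
\item[(ii)] Fix $(\delta,\mu)$ with $\kappa=1$, let $0<z<1$, and take
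$\tilde Q=Q$. The infimum of $\dist(U,V)$ over all queues with these parameters
and with $\Delta\ge z$ is $\Theta(z)$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{lower} and \ref{stable}. For the upper bounds,
fix $k_0\in(0,1]$ with $k_0<k$. We construct queues with the prescribed
parameters such that
\begin{equation}\label{cost}
\limsup_{n\to\infty}R(Q^{(n)},\tilde Q^{(n)})\le\frac1k\int_{k_0}^k|\log s|\,ds .
\end{equation}

For $Y,\tilde Y\in\CC$ with a common drift $v$, put
\[
D(Y,\tilde Y)=\tfrac12\big(\|F_Y-G_{\tilde Y}\|+\|G_Y-F_{\tilde Y}\|\big)
=\tfrac v2\big(\dist(T,\tilde H)+\dist(H,\tilde T)\big).
\]
Apply Lemma \ref{small} to both processes, with the same $\eta\le v'/4$ and the
same $\tau$. The function $p$ is the same for both, so
\begin{equation}\label{step}
\limsup_{\tau\downarrow0}D(Y^\tau,\tilde Y^\tau)
\le D(Y,\tilde Y)+\eta|\log v'|+9\eta^2/v' .
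\end{equation}

Let $m=\sqrt{\tk/\kappa}$. Take the pair $Y_*,\tilde Y_*$ of Proposition
\ref{pair} with drifts $k_0/m$ and $k_0m$, and set
\[
Y^{(0)}_t=m\,Y_{*,t},\qquad \tilde Y^{(0)}_t=\tilde Y_{*,t/m}.
\]
Both processes have drift $k_0$, and their means at time $1$ are $-m$ and $-1/m$.
Their pairs $(T,H)$ are $(U_*,mV_*)$ and $(m\tilde U_*,\tilde V_*)$. Hence
$D(Y^{(0)},\tilde Y^{(0)})=0$ and, by \eqref{joint}, $\Phi_0(0)=1/k_0$ and
$\tilde\Phi_0(0)=1/(k_0m)$.

Let $n$ be so large that $\eta=(k-k_0)/n\le k_0/4$, and apply the operation
$Y\mapsto Y^\tau$ to both processes $n$ times in succession. At each step choose
$\tau\le1/n$ so small that the new value of $D$ exceeds the right side of
\eqref{step} by at most $n^{-2}$. The resulting processes $Y^{(n)}$ and
$\tilde Y^{(n)}$ have drift $k$, and
\[
D(Y^{(n)},\tilde Y^{(n)})
\le\sum_{j=1}^n\eta\,|\log(k_0+j\eta)|+\frac{9n\eta^2}{k_0}+\frac1n
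\ \longrightarrow\ \int_{k_0}^k|\log s|\,ds .
\]
Their means are still $-m$ and $-1/m$, so their standard versions have drifts
$k/m=\kappa$ and $km=\tk$. They therefore define queues $Q^{(n)}$ and
$\tilde Q^{(n)}$ with the prescribed parameters.

By \eqref{close}, $0\le\psi_n(\theta)-\psi_0(\theta)\le k\theta^2/(2n)$. Hence
$\Phi_n\le\Phi_0$ and $\Phi_n\to\Phi_0$ pointwise, and the same holds with tildes.
Formula \eqref{joint} now shows that $ET_n$ and $E\tilde H_n$ tend to $k_0/k$,
while $EH_n$ and $E\tilde T_n$ tend to $mk_0/k$. By \eqref{rescale},
\[
R(Q^{(n)},\tilde Q^{(n)})\le k^{-1}D(Y^{(n)},\tilde Y^{(n)})+o(1),
\]
which proves \eqref{cost}. If the two sets of parameters coincide, then $m=1$, the
two processes have the same law, and we may take $\tilde Q^{(n)}=Q^{(n)}$.

Part (i) follows on choosing $k_0=1$.

For (ii) we have $k=1$. Let $z<z'<1$ and choose $k_0=1-z'$, so that the right
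side of \eqref{cost} is $\Theta(z')$. Since $ET_n=1/\Phi_n(0)\ge k_0$, we have for
each $u>0$
\[
Ee^{-uT_n/ET_n}\ge Ee^{-uT_n/k_0}=1-\frac{u/k_0}{\Phi_n(u/k_0)}
\ \longrightarrow\ 1-\frac{u/k_0}{\Phi_0(u/k_0)}>1-k_0=z',
\]
where the last inequality comes from $\psi_0(\theta)<k_0\theta$. The transform
$b_*$ in the definition of $\Delta$ is the one for $\kappa=\tk=1$, and it does not
depend on $n$. Fix $u$ with $b_*(u)<z'-z$. Then $Q^{(n)}$ has $\Delta\ge z$ for
all large $n$. So the infimum is at most $\Theta(z')$, and we let
$z'\downarrow z$.
\end{proof}

This completes the proof of \eqref{main}, and shows that Corollary \ref{single}
is best possible at every load above $1/2$. We do not claim that Theorem
\ref{stable} is sharp in cases other than that of Theorem \ref{sharp}(ii).

\begin{remark}
Corollary \ref{single} has no counterpart for the Kolmogorov distance. Consider
the construction above with $m=1$ and $k_0=1$. By Lemma \ref{small}, one step adds
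to $F_Y-G_Y$ the function $p(t/\tau)-\eta(1-t/\tau)^+$, up to a uniformly small
error. The added function is bounded by $\eta$, since $0\le p\le\eta$, and it
vanishes as $t/\tau\to\infty$. On the other hand, $F_Y(t)-G_Y(t)$ vanishes as
$t\downarrow0$. Hence
\[
\limsup_{\tau\downarrow0}\ \sup|F_{Y^\tau}-G_{Y^\tau}|\le\max\{\sup|F_Y-G_Y|,\ \eta\}.
\]
Here $ET_n=EH_n$. If every $\tau$ is chosen small enough, the queues $Q^{(n)}$
therefore satisfy $\sup_t|P(U>t)-P(V>t)|\le\eta+1/n\to0$.
\end{remark}

\section{Example: the Brownian queue as the boundary case}

Let $X$ be a reflected Brownian motion with drift $-c$, $0<c<1$, with local time
normalised as in \cite[\S6]{KKS}. Then $\delta=1$, $\mu=c$, and
\cite[\S6]{KoSa}
\[
\psi_\Lambda(\theta)=\theta+c-\sqrt{2\theta+c^2},\qquad
\Phi_\Lambda(q)=q+1-c+\sqrt{2q+(1-c)^2}.
\]
The L\'evy measure is inverse Gaussian, so a dual queue must have
$\tk=1/\kappa=(1-c)/c$.

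The joint identity of Corollary \ref{unique} can be seen directly in this case.
With $s=\sqrt{2\alpha+(1-c)^2}$ and $t=\sqrt{2\beta+c^2}$, we have
\[
2(\alpha-\psi_\Lambda(\beta))=s^2-(t-1)^2,\qquad
2(\Phi_\Lambda(\alpha)-\beta)=(s+1)^2-t^2 .
\]
Formula \eqref{joint} becomes
\[
Ee^{-\alpha B-\beta I}=\frac{2}{1+\sqrt{2\alpha+(1-c)^2}+\sqrt{2\beta+c^2}},
\]
which is unchanged under $(\alpha,\beta,c)\mapsto(\beta,\alpha,1-c)$.

Given $Q_0=0$, the remaining idle time has density
$P(I>x)/EI=2cP(I>x)$, which is denoted by $f_{d(0)}(x)$ in \cite{KKS}. Thus
\eqref{maxdual} reads
\[
W_\Lambda(x)=\frac{2-c}{1-c}\,e^{2(1-c)x}-\frac{c}{1-c}-\frac{1}{2c}\,f_{d(0)}(x).
\]
This is the exact form of the resemblance observed in \cite[\S6]{KKS}. It can be
checked against the two expressions given there by means of
$\mathrm{Erfc}(-x)=2-\mathrm{Erfc}(x)$.

\begin{corollary}[Characterisations of the Brownian queue]
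Let $Q$ be a queue with $\delta=1$.
\begin{itemize}
\item[(i)] We have $B\eqd I$ if and only if, up to the time unit, $Q$ is the
Brownian queue with $c=1/2$.
\item[(ii)] Suppose that $L$ is continuous. Then $Q$ has a dual if and only if,
up to the time unit, it is the Brownian queue with $c=\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
The Brownian queues have the stated properties by the transform above. If
$B\eqd I$, then $EB=EI$, so $\mu=1/2$ by \eqref{joint}. Moreover, $Q$ is dual to
itself, and Corollary \ref{unique} identifies it.

If $L$ is continuous and $\delta=1$, the L\'evy measure of $L^{-1}$ is infinite.
By Corollary \ref{unique} and Proposition \ref{pair}, a dual must then have
$\tk=1/\kappa$. So $Q$ has the same standard process as the Brownian queue with
the same load.
\end{proof}

\section{Further examples}

Suppose that $\delta=\tilde\delta=1$ and $\mu+\tilde\mu<1$. Both members of the
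dual pair are then GI/M/1 queues. By \eqref{rho}, the interarrival times of $Q$
are distributed as M/M/1 busy periods with traffic intensity $\tilde\mu/(1-\mu)$,
and those of $\tilde Q$ as M/M/1 busy periods with traffic intensity
$\mu/(1-\tilde\mu)$. In particular, for each $\mu<1/2$ there is exactly one GI/M/1
queue, up to the time unit, in which $B$ and $I$ have the same shape. Its
interarrival times are M/M/1 busy periods with traffic intensity $\mu/(1-\mu)$,
and its pair $(B/EB,\,I/EI)$ is exchangeable. For $\mu\ge1/2$ there is no such
GI/M/1 queue.

For a sticky example, let $X$ be the number of customers in an M/M/1 queue with
traffic intensity $\rho\in(0,1)$, and let
\[
L(dt)=r\,\1(X_t=0)\,dt,\qquad 1<r<1/(1-\rho).
\]
Then $\delta=1-1/r$, $\mu=r(1-\rho)$ and $1+\kappa=\rho/(1-\mu)$. By Theorem
\ref{scale} and its proof, $Q$ has a dual, with
$\tk=\rho/(1+\kappa-\rho)=(1-\mu)/\mu$. We may realise it with $\tilde\delta=1$
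and $\tilde\mu=1-\mu$. It is then the GI/M/1 queue whose interarrival times are
M/M/1 busy periods with traffic intensity
$\kappa(1+\tk)/(1+\kappa)=\delta/\rho$. Since $EI/EB=E\tilde B/E\tilde I$, a
suitable time unit for $\tilde Q$ gives
\[
(B,I)\eqd(\tilde I,\tilde B),
\]
with no normalisation of the periods.

\begin{thebibliography}{99}

\bibitem{ABP}
Adan, I., Boxma, O. and Perry, D. (2005). The G/M/1 queue revisited.
\emph{Math.\ Methods Oper.\ Res.} \textbf{62}, 437--452.

\bibitem{Asm}
Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd edn. Springer,
New York.

\bibitem{CM}
Chaumont, L. and Ma{\l}ecki, J. (2018). Short proofs in extrema of spectrally one
sided L\'evy processes. arXiv:1804.06371.

\bibitem{FIM}
Fayolle, G., Iasnogorodski, R. and Malyshev, V. (1999). \emph{Random Walks in the
Quarter-Plane}. Springer, Berlin.

\bibitem{KKS}
Konstantopoulos, T., Kyprianou, A. E. and Salminen, P. (2010). On the excursions
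of reflected local time processes and stochastic fluid queues. arXiv:1006.2120.
Section numbers refer to this version.

\bibitem{KKSS}
Konstantopoulos, T., Kyprianou, A. E., Salminen, P. and Sirvi\"o, M. (2008).
Analysis of stochastic fluid queues driven by local-time processes.
\emph{Adv.\ Appl.\ Prob.} \textbf{40}, 1072--1103.

\bibitem{KoSa}
Kozlova, M. and Salminen, P. (2004). Diffusion local time storage.
\emph{Stoch.\ Process.\ Appl.} \textbf{114}, 211--229.

\bibitem{MNS}
Mannersalo, P., Norros, I. and Salminen, P. (2004). A storage process with local
time input. \emph{Queueing Systems} \textbf{46}, 557--577.

\bibitem{Si}
Sirvi\"o, M. (2006). On an inverse subordinator storage. Research report,
Institute of Mathematics, Helsinki University of Technology.

\bibitem{Tak}
Tak\'acs, L. (1965). On the distribution of the supremum for stochastic processes
with interchangeable increments. \emph{Trans.\ Amer.\ Math.\ Soc.} \textbf{119},
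367--379.

\end{thebibliography}

\end{document}
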